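# Short and Narrow Reductions of Quadratic Programs by Renumbering of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Jaumard determined the least number of additional variables, and the least number of complicating variables, with which a quadratic program can be made bilinear by duplication of variables. We obtain both theorems from one short argument. The variables are renumbered so that one stable set of the co-occurrence graph comes first and a disjoint one comes last, and every product $x_ix_j$ with $i\le j$ is written $x_iy_j$. A two-colouring of the variables of an arbitrary reduction by duplication shows that this rule cannot be improved. The argument also gives the exact trade-off between the two criteria. Similar reasoning gives the least number of complicating variables for polynomial programs reduced by substitution of variables for monomials.

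**Key words.** Quadratic program, bilinear program, duplication of variables, stable set, global optimization.

## 1. Introduction

Consider the *quadratic program*

$$
\text{Problem }(Q)\quad
\begin{cases}
\min f_0(x)\\
\text{subject to:}\\
f_k(x)\le 0 & k=1,2,\dots,m\\
x\in\mathbb R^n,
\end{cases}
$$

where

$$
f_k(x)=\sum_{1\le i\le j\le n}q^k_{ij}\,x_ix_j+\sum_{i=1}^n q^k_i\,x_i+q^k_0 .
$$

The coefficients are arbitrary real numbers, and equality constraints are allowed. Such a program is *bilinear* if its variables are divided into two blocks so that every product has one factor in each block. Fixing either block then leaves a linear program.

Problem $(Q)$ can always be made bilinear by duplicating variables; see Konno [6] for linear constraints, and Floudas, Aggarwal and Ciric [3] for quadratic ones. Hansen and Jaumard [5] asked how economically this can be done. They call a reduction by duplication *short* if it has the fewest additional variables, and *narrow* if it has the fewest complicating variables, i.e., variables whose fixing leaves a linear program. They proved that these minima are $n-\alpha_2(G)$ and $n-\alpha(G)$, where $G$ is the co-occurrence graph of $(Q)$, $\alpha_2(G)$ its bipartition number and $\alpha(G)$ its stability number. Brimberg, Hansen and Mladenović [2] later used linear equality constraints to lower the number of complicating variables further. Gaikwad *et al.* [4] showed that making a simple graph bipartite by vertex splitting is equivalent to doing so by vertex deletion, which is the graph form of the first formula in the absence of squares.

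The proofs in [5] are elementary, but each theorem is treated separately. The two upper bounds use two auxiliary graphs, with four and three classes of edges respectively. The two lower bounds use unrelated arguments, one of which follows the growth of the stability number through successive duplications. Here one substitution rule gives both upper bounds, and one colouring gives both lower bounds. No auxiliary graph, classification of edges or induction is needed, and squares need no special treatment.

Some ingredients come from [5]. There the order of the indices is already used for products of two duplicated variables, and the first lower bound already rests on the variables that are not duplicated. Our reductions are essentially theirs. The simplification is that, after renumbering, the order of the indices handles *all* products, and that one pair of stable sets controls *both* criteria. The renumbering is an instance of the classical device of orienting the edges of a graph from lower to higher colour classes.

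Section 2 contains the argument and the theorem on short reductions. Section 3 deduces the theorem on narrow reductions and the trade-off between the criteria. As in [5], these results concern duplication only: elimination of variables, and changes of variables that exploit the values of the coefficients, are not considered. Section 4, on polynomial programs, is not needed for the two main theorems.

## 2. Short Reductions

The *co-occurrence graph* $G$ has vertices $1,2,\dots,n$, and an edge $\{i,j\}$ whenever $x_ix_j$ has a nonzero coefficient in some $f_k$. A square gives a loop. A set of vertices is *stable* if it contains no edge, loops included. The *stability number* $\alpha(G)$ is the largest size of a stable set. The *bipartition number* $\alpha_2(G)$ is the largest number of vertices in an induced bipartite subgraph, that is,

$$
\alpha_2(G)=\max\{\,|S|+|T| : S,\ T \text{ disjoint stable sets of } G\,\}.
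$$

In a *reduction* of $(Q)$, each variable is represented by one or more *copies*, constrained to be equal. Each occurrence of the variable is replaced by one of its copies, and the resulting program must be bilinear. The number of *additional* variables is the total number of copies minus $n$. The *complicating* variables are those of the smaller block, once copies that occur in no product have been disregarded; in case of a tie either block is chosen. Thus every product has exactly one complicating factor.

**PROPOSITION 1.**

(a) *For any disjoint stable sets $S,T$ of $G$, there is a reduction of $(Q)$ with $n-|S|-|T|$ additional variables and at most $n-|S|$ complicating variables.*

(b) *For any reduction of $(Q)$, there are disjoint stable sets $S,T$ of $G$ such that the reduction has at least $n-|S|-|T|$ additional variables and at least $n-|S|$ complicating variables.*

*Proof.* (a) Renumber the variables so that $S$ comes first and $T$ last. In any product $x_ix_j$ of $(Q)$ with $i\le j$ we have $j\notin S$ and $i\notin T$, for otherwise the edge $\{i,j\}$ would lie in $S$ or in $T$. Take as blocks the copies $x_i$ $(i\notin T)$ and $y_j$ $(j\notin S)$, and write each such product as $x_iy_j$. As $S\cap T=\emptyset$, every variable has a copy, which we use in its linear terms. Exactly $n-|S|-|T|$ variables have two copies, which we link by $x_i=y_i$. The second block has $n-|S|$ members.

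(b) Colour the complicating copies red and all others blue. Let $S$ index the variables with no red copy, and $T$ those with no blue copy. These sets are disjoint because every variable has a copy. They are stable because every product has a red factor and a blue factor. Each variable outside $S$ has a red copy, and each variable outside $S\cup T$ has at least two copies. ∎

**THEOREM 1** (Hansen and Jaumard [5]). *The least number of additional variables in a reduction of $(Q)$ by duplication is $n-\alpha_2(G)$.*

*Proof.* By Proposition 1, it is the minimum of $n-|S|-|T|$ over all pairs of disjoint stable sets. ∎

Finding an optimal pair $S,T$ is NP-hard; exact methods are discussed in [5]. Once the pair is known, the reduction takes one pass through the terms of $(Q)$.

**EXAMPLE 1.** (Colville's problem, Example 1 of [5].) There are five variables, and the products are

$$
x_3^2,\quad x_1x_2,\quad x_1x_3,\quad x_1x_4,\quad x_1x_5,\quad x_2x_5,\quad x_3x_4,\quad x_3x_5 .
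$$

Vertex 3 has a loop and vertices $1,2,5$ form a triangle, so $\alpha_2(G)\le 3$. This value is attained by $S=\{2,4\}$ and $T=\{1\}$. We order the variables $2,4,3,5,1$ but keep their names. The products become

$$
x_3y_3,\quad x_2y_1,\quad x_3y_1,\quad x_4y_1,\quad x_5y_1,\quad x_2y_5,\quad x_4y_3,\quad x_3y_5 .
$$

With the constraints $x_3=y_3$ and $x_5=y_5$, this is a short reduction.

## 3. Narrow Reductions

The second theorem needs no further construction.

**THEOREM 2** (Hansen and Jaumard [5]). *The least number of complicating variables in a reduction of $(Q)$ by duplication is $n-\alpha(G)$.*

*Proof.* Proposition 1(a), with $S$ a maximum stable set and $T=\emptyset$, gives a reduction with at most $n-\alpha(G)$ complicating variables. By Proposition 1(b), every reduction has at least that many. ∎

It is observed in [5] that there may be no reduction which is both short and narrow. Proposition 1 describes this conflict exactly. Let $G-S$ denote the graph obtained by deleting the vertices of $S$.

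**COROLLARY 1.** *Let $c\ge n-\alpha(G)$. Among the reductions of $(Q)$ by duplication with at most $c$ complicating variables, the least number of additional variables is*

$$
n-\max\{\,|S|+\alpha(G-S) : S \text{ stable},\ |S|\ge n-c\,\}.
$$

*Proof.* By Proposition 1, it is the minimum of $n-|S|-|T|$ over disjoint stable sets with $n-|S|\le c$. For a given $S$, the largest value of $|T|$ is $\alpha(G-S)$. ∎

**EXAMPLE 2.** (Example 3 of [5], with the variables renamed.)

$$
\min\ x_1x_3+x_2x_3+x_3x_4+x_4x_5+x_4x_6 .
$$

The graph $G$ is a tree, so a short reduction has no additional variable. The only maximum stable set is $S=\{1,2,5,6\}$, and $\alpha(G-S)=1$. Hence a narrow reduction has two complicating variables and at least one additional variable. Taking $T=\{4\}$ attains both numbers:

$$
\begin{cases}
\min\ x_1y_3+x_2y_3+x_3y_4+x_5y_4+x_6y_4\\
\text{subject to:}\\
x_3=y_3 .
\end{cases}
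$$

## 4. Extension to Polynomial Programs

Let $(P)$ be a program of the same form as $(Q)$ in which the $f_k$ are polynomials of any degree. Let $H_2$ be the graph on $1,2,\dots,n$ with an edge $\{i,j\}$ whenever $x_ix_j$ divides a monomial of $(P)$; a loop occurs when $i=j$. This is the 2-section of the co-occurrence hypergraph of [5], with loops at the variables that have an exponent of at least 2. A set is stable in $H_2$ if and only if every monomial of $(P)$ has at most one factor indexed in it, counted with multiplicity.

In a *reduction by substitution*, new variables are introduced one at a time by equations $z=u$ or $z=uv$, where $u$ and $v$ are variables already present. Every variable then represents a monomial in $x_1,\dots,x_n$. Each nonconstant monomial of $(P)$ is replaced by a variable, or a product of two variables, that represents it. The resulting program, defining equations included, must be bilinear. Complicating variables are defined as before.

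Theorem 3 of [5] gives the lower bound $n-\alpha(H_2)$ on the number of complicating variables. Berthold and Gleixner [1] use vertex covers, the complements of stable sets, to find a smallest set of original variables whose fixing linearizes a nonlinear program. We show that the bound is exact for the reductions just defined.

**THEOREM 3.** *The least number of complicating variables in a reduction of $(P)$ by substitution is $n-\alpha(H_2)$, where $H_2$ includes the loops specified above.*

*Proof.* For the upper bound, let $S$ be a maximum stable set of $H_2$, and introduce $y_j=x_j$ for $j\notin S$. Each nonconstant monomial of $(P)$ can be written $x_{i_1}x_{i_2}\cdots x_{i_d}$ with $i_2,\dots,i_d\notin S$. Replace it by $z_d$, where $z_1,\dots,z_d$ are new variables defined by

$$
z_1=x_{i_1},\qquad z_r=z_{r-1}\,y_{i_r}\quad (r=2,\dots,d).
$$

The $n-|S|$ variables $y_j$ form one block, and the remaining variables form the other.

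For the lower bound, take any reduction by substitution. Colour its complicating variables red and all others blue. Give each variable an index by setting $\rho(x_j)=j$, and $\rho(z)=\rho(u)$ if $z$ is defined by $z=u$, or by $z=uv$ with $u$ blue and $v$ red. Let $C$ be the set of indices of red variables.

We claim that every variable $z$ represents $x_{\rho(z)}$ times a monomial in the $x_j$ with $j\in C$. This is clear for the original variables, and it is preserved by a definition $z=u$. If the claim holds for a red variable $v$, then $v$ represents a monomial in the $x_j$ with $j\in C$ alone, since $\rho(v)\in C$. So the claim is also preserved by a definition $z=uv$, and it follows by induction.

Each nonconstant monomial of $(P)$ is represented by one variable, or by a blue variable times a red one. It therefore has at most one factor indexed outside $C$, counted with multiplicity. Hence the complement of $C$ is stable, and the number of red variables is at least $|C|\ge n-\alpha(H_2)$. ∎

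It is remarked in [5] that the bound need not be attained. This is indeed so if the loops are omitted, as the program $\min x_1^2$ shows. Theorem 3 says nothing about reductions that factor sums of monomials, or about the least number of additional variables for polynomial programs.
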